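# Utility curvature and the rate of almost budget balanced allocation of a divisible good

Claude

*Autonomous unpublished manuscript*

***Abstract*—A divisible good is to be shared among $n$ agents with valuations $\theta_iU(a_i)$, where $U$ is known and $\theta_i$ is private. We ask how the shape of $U$ determines the least worst-case ratio of budget surplus to efficient surplus, over all feasible Groves mechanisms with voluntary participation. Suppose that $U'(a)=V(a^\beta)$, where $\beta>0$ and $V$ is smooth and positive with negative derivative on $[0,1]$. We show that, for large $n$, the least ratio lies between constant multiples of $n^{-\gamma}/\log n$ and $n^{-\gamma}$, where $\gamma=\beta+\max\{1,1/\beta\}$. The exponent is smallest at $\beta=1$, a case that includes $U(a)=\log(1+a)$. There we find the exact order, $1/(n^2\log n)$. For $U(a)=a^{1-\alpha}$ with $0<\alpha<1$, the least ratio is $2^{-n}$ up to polynomial factors. Nonlinear rebates are essential: for every strictly concave increasing $U$, the ratio under linear rebates stays bounded away from zero.**

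***Note to Practitioners*—A planner who wants no revenue can return VCG payments as rebates. With strictly concave utilities, rebates linear in the bids leave a fixed fraction of the surplus unreturned on some bid profiles, however many users there are. For the smooth utilities above, we instead solve the allocation problem again with a few users deleted and combine the results. In a large enough system this needs no subsidy, leaves no user worse off, and is within a logarithmic factor of the best possible.**

***Index Terms*—Mechanism design, divisible good, budget balance, nonlinear rebates, jackknife.**

## I. Introduction

Groves mechanisms [2] allocate a resource efficiently and make truthful reporting a dominant strategy. On convex type spaces they are the only mechanisms that do so [3], and in general they cannot balance the budget [4]. A planner with no use for revenue therefore collects the Vickrey-Clarke-Groves (VCG) payments and returns what he can. The worst-case ratio of the money left over to the efficient surplus is called the efficiency loss. Moulin [5] and Guo & Conitzer [6] minimized it for identical indivisible goods. Their optimal rebates are linear in the ordered bids, and for a fixed number of goods the loss is exponentially small in $n$.

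Chorppath, Bhashyam & Sundaresan [1] took the problem to a divisible good. They computed linear rebates by constraint sampling, and concluded from simulations with $U(a)=\log(1+a)$ that the loss tends to zero. Thirumulanathan et al. [7] treated privately known valuation functions in a similar way. Both papers leave the optimality of linear rebates open, and neither proves a rate.

A divisible good brings in a parameter that identical indivisible goods lack, the utility function $U$. In this paper we ask which feature of $U$ decides how nearly the budget can be balanced. For the utilities that we study, it is the manner in which marginal utility falls near a zero allocation. If it falls like $a^\beta$, then under a smoothness assumption the optimal loss is $n^{-\gamma+o(1)}$, with

$$\gamma=\beta+\max\{1,1/\beta\}. \tag{1}$$

The exponent is not monotone in $\beta$. Finite nonzero curvature at the origin, as in the example of [1], is the hardest case. Some instances of our results follow.

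| $U(a)$ | $\beta$ | Optimal loss |
|---|---|---|
| $2\sqrt a-2\log(1+\sqrt a)$ | $1/2$ | $n^{-5/2+o(1)}$ |
| $\log(1+a)$ | $1$ | $\Theta(1/(n^2\log n))$ |
| $\arctan a$ | $2$ | $n^{-3+o(1)}$ |
| $a^{1-\alpha}$, $0<\alpha<1$ | – | $2^{-n}n^{O(1)}$ |

The upper bounds hold with no subsidy and with voluntary participation at every profile. The polynomial lower bounds hold even without these two requirements.

Our basic mechanism starts from the rebate of Bailey [8] and Cavallo [9], whose asymptotic optimality for gross substitutes auctions was shown by Guo [10]. It corrects this rebate in the manner of the higher-order jackknife [11]. Iterated redistribution also appears in [12].

Two works on other models are close to ours. Moulin [13] showed that the imbalance of an efficient cost sharing method vanishes at a rate that depends on the cost function. Guo [14] recently obtained a loss of $O(1/\log\log n)$ for the public project problem, without voluntary participation, by applying the Poisson-Jensen inequality to the empirical characteristic function of the bids. We borrow that idea to gain the logarithm when $\beta=1$. Our lower bounds refine the classical test of budget balance by alternating sums [15]. To our knowledge, no rate was previously known for the model of [1] with a strictly concave utility.

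Section II describes the model. Section III shows the limits of linear rebates and constructs the jackknife mechanism. Section IV states the lower bound and the exact order for $\beta=1$. Section V treats power utilities and scalar strategy mechanisms, and Section VI concludes. The longer proofs are in the appendices.

## II. Efficient Allocation Mechanisms

The agents $N=\{1,\dots,n\}$ have types $\theta_i\in[0,1]$. The function $U$ is continuous, concave and increasing on $[0,1]$, with $U(0)=0$. The efficient surplus is

$$\sigma(\theta)=\max\Big\{\sum_i\theta_iU(a_i):a_i\ge0,\ \sum_ia_i\le1\Big\}.$$

We write $\theta_{-T}$ for the economy without the agents in $T$. The total VCG payment is

$$p(\theta)=\sum_i\sigma(\theta_{-i})-(n-1)\sigma(\theta).$$

A Groves mechanism is specified by rebates $r_i(\theta_{-i})$, and its budget surplus is $B=p-\sum_ir_i$. We impose the two constraints of [1].

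1) *Feasibility (F):* $B(\theta)\ge0$ for all $\theta$.

2) *Voluntary participation (VP):* the utility $\sigma(\theta)-\sigma(\theta_{-i})+r_i(\theta_{-i})$ of each agent is nonnegative. The first difference is nonnegative and vanishes at $\theta_i=0$, so VP is equivalent to $r_i\ge0$.

The worst-case efficiency loss is $\sup_{\theta\ne0}B(\theta)/\sigma(\theta)$. Let $L^*(n)$ be its infimum over all rebates that satisfy F and VP.

**Assumption 1.** *$U'(a)=V(a^\beta)$, where $\beta>0$, $V\in C^\infty[0,1]$, $V>0$ and $V'<0$.*

The case $\beta=1$ consists of all smooth $U$ with $U'>0$ and $U''<0$ on $[0,1]$. Under Assumption 1 we normalize $V(0)=1$, put $q=1/\beta$, and define $\gamma$ by (1). The positive constants $c,C$ may change from line to line. They depend on $U$ and on the fixed order $A$ chosen below, but not on $n$ or $\theta$. We write $x\asymp y$ for $cy\le x\le Cy$.

Let $g:[0,x_*]\to[0,1]$ be the inverse of $-\log V$. Put $d(x)=0$ for $x\le0$ and $d(x)=g(x)^q$ on $[0,x_*]$. Continue $d$ beyond $x_*$ as a smooth, nondecreasing, eventually constant function. On $(0,x_*]$, the function $d$ is $x^q$ times a smooth positive function, and $d'(x)\asymp x^{q-1}$.

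The demand of agent $j$ at price $e^u$ is $d_j(u)=d(\log\theta_j-u)$, taken to be zero if $\theta_j=0$. Let $D=\sum_jd_j$. For $a\le1$ we have $\theta_jU(a)=\int\min\{a,d_j(u)\}e^u\,du$. Summing over the agents gives

$$\sigma(\theta)=\int_{\mathbb R}\min\{1,D(u)\}\,e^u\,du, \tag{2}$$

because the right side bounds the value of every allocation and is attained by the market clearing one.

Let $\bar\theta$ be the second largest entry of $\theta$, and $\bar\theta_{-i}$ that of $\theta_{-i}$. If agent $i$ is removed, her share $a_i$ can go to the highest remaining agent. Her VCG payment is therefore at least $U'(1)\bar\theta a_i$, and so

$$p(\theta)\ge U'(1)\,\bar\theta. \tag{3}$$

## III. Redistribution Mechanisms

### A. Linear rebates

A linear rebate is $c_0+c_1b_1+\dots+c_{n-1}b_{n-1}$, where $b_1\ge b_2\ge\cdots$ are the bids of the other agents.

**Theorem 1.** *Let $U$ be strictly concave and increasing, and let $n\ge3$. Every linear rebate that satisfies F and VP has worst-case efficiency loss at least*

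$$\frac{\frac12U(1)+U(\frac12)}{\sigma(1,\frac12)}-1>0 .$$

*For $U(a)=\log(1+a)$, this number is $\log_2(3/2)-1/2>0.084$.*

*Proof:* As in [1], F and VP at the profiles $0$ and $(1,0,\dots,0)$ give $c_0=c_1=0$. At $(1,t,0,\dots,0)$ the total rebate is then $(n-2)c_2t$, and $p=(1+t)U(1)-\sigma(1,t)$. Feasibility at $t=1$ gives $(n-2)c_2\le2U(1)-2U(\frac12)$. Hence, at $t=\frac12$,

$$B\ge\tfrac12U(1)+U(\tfrac12)-\sigma(1,\tfrac12).$$

The value of an allocation at this profile is $\frac12U(a_1)+\frac12[U(a_1)+U(a_2)]$. The first term is maximized only at $a=(1,0)$, and the second only at $a=(\frac12,\frac12)$. The bound is therefore positive. For the logarithm, $\sigma(1,\frac12)=\log2$. ■

The decay seen in the simulations of [1] thus cannot continue to zero for the true worst-case loss. The obstruction lies at profiles with two significant bids, which uniform sampling rarely visits.

### B. Jackknife rebates

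We first show that a small error of either sign can be removed by a surcharge, a standard device (see [14]).

**Lemma 1.** *Let $n\ge4$. Suppose that rebates $\tilde r_i(\theta_{-i})$ satisfy, for all $\theta$,*

$$\Big|p-\sum_i\tilde r_i\Big|\le\varepsilon\bar\theta,\qquad\tilde r_i\ge\frac{\varepsilon\bar\theta_{-i}}{n-2}.$$

*Then $r_i=\tilde r_i-\varepsilon\bar\theta_{-i}/(n-2)$ satisfies F and VP, and $B\le3\varepsilon\bar\theta\le3\varepsilon\sigma/U(1)$.*

*Proof:* This follows from $(n-2)\bar\theta\le\sum_i\bar\theta_{-i}\le n\bar\theta$ and $\sigma\ge U(1)\bar\theta$. ■

For $T\subseteq N$, define

$$\nabla_T\sigma=\sum_{S\subseteq T}(-1)^{|S|}\sigma(\theta_{-S}).$$

Let $M_k(\theta)$ be the average of $\nabla_T\sigma$ over all sets of size $k$. Let $M_k(\theta_{-i})$ be the same quantity in the economy of the other $n-1$ agents. The *jackknife rebate of order $A$* is

$$\tilde r_i=\frac1n\Big[p(\theta_{-i})-(n-1)\sum_{k=2}^{A-1}M_k(\theta_{-i})\Big]. \tag{4}$$

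The case $A=2$ is Bailey's rebate. From the definitions,

$$p=M_0-nM_1,\qquad\frac1n\sum_iM_k(\theta_{-i})=M_k(\theta)-M_{k+1}(\theta).$$

Hence $\frac1n\sum_ip(\theta_{-i})=p+(n-1)M_2$, and the sum of (4) over the agents telescopes:

$$\sum_i\tilde r_i=p+(n-1)M_A. \tag{5}$$

Rank the agents by decreasing type, breaking ties arbitrarily. Let $\rho_h=\rho_h(T)$ be the rank of the $h$th last member of $T$. If $T$ is a uniformly random set of size $A$, then $\rho_h\le x$ requires $A-h+1$ of its members to be among the first $x$ agents. So

$$\Pr\{\rho_h\le x\}\le C(x/n)^{A-h+1},\qquad\mathbb E(n/\rho_h)^s\le C\quad\text{for fixed }s<A-h+1. \tag{6}$$

**Lemma 2.** *Under Assumption 1, let $h=\lceil q\rceil+1$. There is a number $C_0$, depending only on $\beta$, such that for $|T|\le A$:*

(a) *if $|T|\ge2$, then $|\nabla_T\sigma|\le C\bar\theta\rho_2^{-2-\beta}$;*

(b) *if $|T|\ge h$, then $|\nabla_T\sigma|\le C\bar\theta\,n^{-1-\gamma}(n/\rho_h)^{C_0}$.*

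The proof is in Appendix A.

**Theorem 2.** *Under Assumption 1, there is an order $A$, depending only on $\beta$, with the following property. For all large $n$, the rebate (4) with a surcharge as in Lemma 1 satisfies F and VP, and has worst-case efficiency loss at most $Cn^{-\gamma}$.*

*Proof:* Take $A>C_0+h-1$. Lemma 2(b), (5) and (6) give $|p-\sum_i\tilde r_i|\le Cn^{-\gamma}\bar\theta$.

Next, $M_2\le0$ by (2) and the concavity of $\min\{1,\cdot\}$. For $3\le k<A$, Lemma 2(a) and the bound $\Pr\{\rho_2\le x\}\le C(x/n)^2$ give $|M_k|\le C\bar\theta n^{-2}$. Applying these facts and (3) to the economy $\theta_{-i}$, we get

$$\tilde r_i\ge\frac{U'(1)-C/n}{n}\,\bar\theta_{-i}. \tag{7}$$

Lemma 1 now applies with $\varepsilon=Cn^{-\gamma}$. ■

The mechanism is deterministic and anonymous, and it solves $O(n^{A-1})$ allocation problems. When $\beta=1$, the order $A=5$ suffices.

## IV. Goodness of the Jackknife Mechanism

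No Groves mechanism has a better exponent.

**Theorem 3.** *Under Assumption 1, for all large $n$ and arbitrary rebates $r_i(\theta_{-i})$,*

$$\sup_{\theta\ne0}\frac{|B(\theta)|}{\sigma(\theta)}\ge\frac{c\,n^{-\gamma}}{\log n}.$$

*Consequently, $c\,n^{-\gamma}/\log n\le L^*(n)\le Cn^{-\gamma}$.*

The proof is in Appendix B. The exponent arises as follows. When shares are of order $1/n$, the relevant prices lie in a range of width $n^{-\beta}$. Suppose that a constant fraction of the agents is just about to start buying. Their entry gives the efficient surplus, as a function of supply, a singularity of order $1+\max\{1,q\}$. One agent moves total demand by about $1/n$, so the part of $\sigma$ that the others cannot predict has size about $n^{-\beta}n^{-1-\max\{1,q\}}$. The budget surplus multiplies this by $n-1$.

When $\beta=1$, the logarithm in Theorem 3 is really present.

**Theorem 4.** *Let $U\in C^\infty[0,1]$, with $U(0)=0$, and with $U'>0$ and $U''<0$ on $[0,1]$. Then*

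$$L^*(n)=\Theta\Big(\frac1{n^2\log n}\Big).$$

The proof is in Appendix C. Since $U'(1)\bar\theta\le p\le\sigma$, the proofs give the same rates for the criterion $\sup B/p$ of [6].

These results have limitations. For $\beta\ne1$, a factor $\log n$ separates our two bounds. The statements are asymptotic, and we have not estimated their constants. The mechanism behind Theorem 4 involves contour integrals, and is meant only to identify the optimal order.

## V. Power Utilities and Scalar Strategy Mechanisms

Under a power utility, every agent of positive type buys at every price, so the obstruction above is absent. The good can then be viewed as a mixture of single-item auctions.

**Theorem 5.** *Let $U(a)=a^{1-\alpha}$ with $0<\alpha<1$. For $n\ge3$,*

$$\frac{n-1}{2^{n+1}\,\Gamma(1-\alpha)\,(n\log n)^\alpha}\le L^*(n)\le\frac{n-1}{2^{n-1}-1}.$$

*Proof:* Hölder's inequality gives $\sigma(\theta)=(\sum_i\theta_i^{1/\alpha})^\alpha$. Let $E_i$ be independent unit exponential variables, and put $Z_i=E_i^{-\alpha}/\Gamma(1-\alpha)$. The minimum of independent exponentials is exponential, so

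$$\sigma(\theta)=\mathbb E\max_i\theta_iZ_i .$$

The same holds in each subeconomy. Hence $p(\theta)$ is the expected VCG payment in a single-item auction with bids $\theta_iZ_i$.

By [5], [6], that auction has nonnegative linear rebates whose budget surplus lies between zero and $(n-1)/(2^{n-1}-1)$ times the second highest bid. Give each agent the expectation of her rebate in this auction. It is a deterministic function of $\theta_{-i}$, and the upper bound follows.

For the lower bound, sum $(-1)^{|S|}B(1_S)$ over $S\subseteq N$. Every term that omits an agent cancels, and $\sigma(1_S)=|S|^\alpha$. A feasible mechanism with loss $L$ therefore satisfies

$$2^{n-1}Ln^\alpha\ge(n-1)\Big|\sum_k(-1)^k\binom nkk^\alpha\Big|=\frac{(n-1)\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-t})^nt^{-1-\alpha}\,dt .$$

Finally, $(1-e^{-t})^n\ge1/4$ for $t\ge\log n$. ■

Power utilities are admissible surrogate valuations in the scalar strategy VCG mechanism of [7], where the true valuation functions are private. Rebates do not change the Nash equilibria, and nonnegative rebates preserve voluntary participation. For these surrogates, Theorem 5 makes the loss criterion of [7], which uses the surrogate surplus, exponentially small. By Theorem 1, linear rebates cannot make it vanish.

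## VI. Conclusions

We determined the exponent of the optimal efficiency loss for a divisible good under Assumption 1, and the exact order when $\beta=1$. Within this class, the exponent depends on $U$ only through $\beta$, and it is unchanged if subsidies are allowed or voluntary participation is dropped. Power utilities admit exponentially small loss. In all these cases the optimal rebates are nonlinear for large $n$. The logarithmic gap for $\beta\ne1$ and the polynomial gap in Theorem 5 remain open.

## Appendix A: Proof of Lemma 2

We may assume that all types in $T$ are positive, since otherwise $\nabla_T\sigma=0$. The difference $\nabla_T\sigma$ is a signed sum of marginal contributions of the last member of $T$, so $|\nabla_T\sigma|\le C\bar\theta$. We will take $C_0\ge1+\gamma$, so this settles the case in which $\rho_2$, or $\rho_h$, is bounded.

Expanding the differences in the higher ranked members of $T$ produces boundedly many subeconomies. We may therefore assume that $|T|=2$ in (a) and $|T|=h$ in (b), and that $k$ agents are ranked above all of $T$. Here $k$ exceeds a large constant and is at least half the original value of $\rho_2$, or $\rho_h$.

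For $t\in[0,1]^T$, put $t_l=1$ for $l\notin T$, and let

$$F(t)=\int\min\Big\{1,\sum_lt_ld_l(u)\Big\}e^u\,du .$$

Then $\nabla_T\sigma$ is the mixed difference of $F$ over the unit cube. Let $u(t)$ be the unique solution of $\sum_lt_ld_l(u)=1$, and let $x_l(t)=\log\theta_l-u(t)$.

The first $k$ agents have weight one. So $x_l\le x_*$ for every $l$. Moreover, an agent of rank at least $k/2$ has demand at most $2/k$, and hence $x_l\le Ck^{-\beta}$. For $i\in T$,

$$\partial_{t_i}F=\theta_i\Phi(x_i(t)),\qquad\Phi(x)=\int_0^xd(s)e^{-s}\,ds. \tag{8}$$

*Part (a).* Let $T=\{i,j\}$. Fix $t_i$, and let $u_0\le u_1$ be the values of $u(t)$ at $t_j=0$ and $t_j=1$. Market clearing gives

$$\sum_{l\ne j}t_l\,[d_l(u_0)-d_l(u_1)]=d_j(u_1).$$

If the right side is zero, then $u_0=u_1$. Otherwise, take $l$ of rank between $k/2$ and $k$, and $u\in[u_0,u_1]$. Then $x=\log\theta_l-u$ lies in $(0,Ck^{-\beta}]$, and

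$$d'(x)\ge c\,d(x)/x\ge c\,k^\beta d_j(u_1).$$

Summing over these $l$ yields $u_1-u_0\le Ck^{-1-\beta}$. Since $\Phi'\le2/k$ on the range of $x_i$, equation (8) gives $|\nabla_T\sigma|\le C\bar\theta k^{-2-\beta}$.

*Part (b).* If $q\le1$, this is (a), with $C_0=2+\beta$. Let $q>1$. Write $\|\cdot\|_q$ for the norm of functions with $\lceil q\rceil-1$ derivatives, the last being Hölder continuous of exponent $q-\lceil q\rceil+1$.

Put $y=\max_{j\in T}x_j(0)$. If $y\le0$, then $F$ is constant. Otherwise $0<y\le Ck^{-\beta}$. For agents of positive type, define

$$\xi_l=x_l(0)/y,\qquad\delta_l(v)=y^{-q}d(y(\xi_l-v)),\qquad0\le v\le\tfrac12 .$$

Recall that $d$ is $x_+^q$ times a smooth function, and that $y\xi_l\le x_*$. If $\xi_l\le1$, then $\|\delta_l\|_q\le C$. If $\xi_l\ge1$, then $-\delta_l'\asymp\xi_l^{q-1}$, and each higher derivative is $O(\xi_l^{q-1})$. Let

$$Z=\sum_{l\notin T:\ \xi_l\ge1}\xi_l^{q-1}\ge k,\qquad G(v)=\frac1Z\sum_{l\notin T}[\delta_l(0)-\delta_l(v)].$$

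Then $G(0)=0$, $G'\ge c$ and $\|G\|_q\le Cn/k$. With $u(t)=u(0)+yv$ and $\tau=t/Z$, market clearing becomes

$$G(v)-\sum_{j\in T}\tau_j\delta_j(v)=0 .$$

The left side has $v$-derivative at least $c$. Since $k$ is large, the root $v(\tau)$ lies in $[0,\frac12]$. Differentiating the equation $\lceil q\rceil-1$ times bounds $\|v\|_q$ on $[0,1/Z]^T$ by $C(n/k)^{C_1}$, where $C_1$ depends only on $q$.

Fix $i\in T$. By (8), $\partial_{t_i}F=\theta_iy^{q+1}H(t/Z)$, where

$$H(\tau)=y^{-q-1}\Phi\big(y(\xi_i-v(\tau))\big).$$

The chain rule gives $\|H\|_q\le C(n/k)^{C_2}$, where $C_2$ depends only on $q$. A mixed difference of $H$ in the other $\lceil q\rceil$ variables, with steps $1/Z$, is at most $C\|H\|_qZ^{-q}$. Therefore

$$|\nabla_T\sigma|\le C\bar\theta\,k^{-1-\beta}k^{-q}(n/k)^{C_2}.$$

This is (b), with $C_0=C_2+1+\gamma$. □

## Appendix B: Proof of Theorem 3

We draw a random profile and test the budget surplus against a function that is orthogonal to every rebate. The test function is concentrated where total demand at a reference price is within $O(\log n/n)$ of supply. It ignores the smooth part of $\sigma$ and detects the singular part. Throughout, $n$ is large.

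Put $\kappa=1+\max\{1,q\}$, so that $\beta+\kappa=1+\gamma$. Put $\ell=\lceil2(\gamma+5)\log n\rceil$. Let $K$ be an integer random variable with

$$\Pr\{K=k\}\propto\Big(\frac{\sin(k/4)}{k/4}\Big)^4e^{-k^2/\ell},\qquad|k|\le\ell .$$

Let $X=K^2$, $P_x=\Pr\{X=x\}$, $\mu=\mathbb EX$ and $\varphi(t)=\mathbb Ee^{\mathrm itX}$.

**Lemma 3.** *We have $P_0,P_1\ge c$ and $\mu\asymp1$. If $|t-\pi|\le1/\ell$, then $|\varphi(t)|\le Ce^{-\ell/2}$.*

*Proof:* The weights are $O(k^{-4})$, and those at $k=0,\pm1$ are bounded below. This gives the first claims.

Dropping the restriction $|k|\le\ell$ changes the series for $\varphi$ by $O(e^{-\ell})$. The fourth power above equals $\mathbb Ee^{\mathrm ik\omega}$, where $\omega\in[-1,1]$ is a sum of four independent uniform variables. Put $\tau=1/\ell-\mathrm i(t-\pi)$. Then $|\tau|\ge1/\ell$ and $\operatorname{Re}(1/\tau)\ge\ell/2$. Since $k^2$ and $k$ have the same parity, Poisson summation gives

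$$\sum_ke^{\mathrm ik\omega+\mathrm itk^2-k^2/\ell}=\sqrt{\pi/\tau}\,\sum_{j\in\mathbb Z}e^{-(\omega+\pi-2\pi j)^2/(4\tau)} .$$

This is $O(\sqrt\ell\,e^{-(\pi-1)^2\ell/8})$, and $(\pi-1)^2/8>1/2$. Now average over $\omega$. ■

Let $X_1,\dots,X_n$ be independent copies of $X$. Let $S$ be their sum, and let $n_x$ be the number of them equal to $x$. For real $m$ in $I=[\mu n-n^{2/3},\mu n+n^{2/3}]$, consider the profile

$$\theta_j=U'(1)/U'(X_j/m)\in[0,1].$$

Let $\sigma_m=\sigma(\theta)/U'(1)\le C$. This is the efficient surplus of the rescaled types $\vartheta_j=1/U'(X_j/m)$, whose demands at price one are $X_j/m$. Call the outcome *typical* if $|n_x-nP_x|\le n^{3/5}$ for all $x$.

**Lemma 4.** *There is a number $\chi_n\asymp1$ with the following property. For each $m\in I$ there is a polynomial $Q_m$ in the counts $n_x$, of degree at most $C$, with $|Q_m|\le\ell^C$ at every outcome. If the outcome is typical and $|S-m|\le n^{1/3}$, then*

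$$\sigma_m-Q_m=\chi_nn^{-1-\gamma}\Big[(m-S)_+^\kappa\,(1+O(n^{-c}))+O(n^{-1})\Big].$$

*Proof:* Put $\eta=m^{-\beta}$, $f_x=n_x/m$ and $s=(m-S)/m$. Under the hypotheses, $s=O(n^{-2/3})$ and $f_x=P_x/\mu+O(n^{-1/3})$.

At price $e^{-\eta v}$, an agent with $X_j=x$ demands $\delta_x(v)/m$, where

$$\delta_x(v)=\Big[\eta^{-1}g\big(g^{-1}(\eta x^\beta)+\eta v\big)\Big]^q .$$

For $x=0$ this formula holds when $v\ge0$, and $\delta_0(v)=0$ when $v\le0$. For $x\ge1$, the function $\delta_x$ is smooth and increasing on a fixed interval around zero, with $\delta_x(0)=x$, and each of its derivatives is $O(x)$. Let

$$G_f(v)=\sum_{x\ge1}f_x\,(\delta_x(v)-x).$$

For $|v|\le n^{-1/2}$ we have

$$G_f'(v)=g_*(1+O(n^{-c})),\qquad f_0\delta_0(v)=h_*v_+^q(1+O(n^{-c})), \tag{9}$$

where

$$g_*=\frac{q\,g'(0)}\mu\sum_{x\ge1}P_xx^{1-\beta}\asymp1,\qquad h_*=\frac{P_0\,g'(0)^q}\mu\asymp1 .$$

The derivative of $\int\min\{z,D\}e^u\,du$ with respect to the supply $z$ is the clearing price. Integrating from $z=S/m$ to $z=1$ gives

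$$\sigma_m=\sum_j\vartheta_jU(X_j/m)+\int_0^se^{-\eta v(s')}\,ds', \tag{10}$$

where $v(s')$ solves $G_f(v)+f_0\delta_0(v)=s'$. The first sum is linear in the counts.

Let $v_0(s')=G_f^{-1}(s')$. Since $G_f'\ge c$, the function $\int_0^se^{-\eta v_0(s')}ds'$ is smooth in the $\ell+1$ variables $s$ and $f_x$, $x\ge1$, in the range considered. Its derivatives of any fixed order are bounded by a fixed power of $\ell$. Its Taylor polynomial of degree $J$ at $s=0$, $f_x=P_x/\mu$ therefore has error at most $\ell^Cn^{-(J+1)/3}$. For a large constant $J$, this is $O(n^{-2-\gamma})$. Let $Q_m$ be this polynomial plus the first sum in (10). At every outcome, $|s|\le C\ell^2$ and $f_x\le C$, so $|Q_m|\le\ell^C$.

It remains to compare $v$ with $v_0$. They agree for $s'\le0$. For $s'>0$ we have $0<v<v_0$, and (9) gives

$$g_*v_0=s'(1+O(n^{-c})),\qquad g_*(v_0-v)=h_*v^q(1+O(n^{-c})).$$

Up to a factor $1+O(n^{-c})$, it follows that

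$$v_0-v=\begin{cases}h_*g_*^{-1-q}\,(s')^q,&q>1,\\[2pt] h_*g_*^{-1}(g_*+h_*)^{-1}\,s',&q=1,\\[2pt] g_*^{-1}\,s',&q<1.\end{cases}$$

Thus replacing $v_0$ by $v$ in the integral adds $\chi'\eta s_+^\kappa(1+O(n^{-c}))$, where $\chi'\asymp1$ depends on neither $m$ nor the outcome. Finally, $\eta s_+^\kappa=m^{-1-\gamma}(m-S)_+^\kappa$ and $m=\mu n(1+O(n^{-1/3}))$. ■

We now define the test function. Fix a smooth probability density $\psi$ supported in $[-1,1]$. With $t=\pi+v/\ell$, put

$$\Psi_m=\int\psi(v)\,e^{-\mathrm itm}\prod_j\big(e^{\mathrm itX_j}-\varphi(t)\big)\,dv,\qquad w(y)=\int\psi(v)\,e^{\mathrm ity}\,dv .$$

The variable $\Psi_m$ is orthogonal to every function that omits some $X_j$. In particular, it is orthogonal to $Q_m$, to $\sigma(\theta_{-j})$ and to $r_j(\theta_{-j})$. Lemma 3 gives

$$\Psi_m=w(S-m)+O(n^{-\gamma-4}).$$

Also, $|w(y)|\le C_j(1+|y|/\ell)^{-j}$ for every fixed $j$.

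Suppose that $|B|\le L\sigma$ at all profiles. Since $\mathbb E[\Psi_mB]=-(n-1)\mathbb E[\Psi_m\sigma]$, we obtain

$$(n-1)\Big|\int_I\mathbb E[\Psi_m\sigma_m]\,dm\Big|\le CL\int_I\mathbb E|\Psi_m|\,dm\le CL\ell. \tag{11}$$

On the left, replace $\sigma_m$ by $\sigma_m-Q_m$, which changes nothing. Then replace $\Psi_m$ by $w(S-m)$, which changes the integral by $o(n^{-1-\gamma})$.

By Hoeffding's inequality, atypical outcomes have probability at most $C\ell e^{-2n^{1/5}}$. At a typical outcome, $I$ contains $[S-n^{1/3},S+n^{1/3}]$, and outside this interval $w(S-m)$ is smaller than every power of $1/n$. Lemma 4 and the bound $\int|w(y)|(1+|y|^\kappa)\,dy\le C\ell^{\kappa+1}$ now give

$$\int_I\mathbb E[\Psi_m\sigma_m]\,dm=\chi_nn^{-1-\gamma}\Big[\int_0^\infty w(-y)\,y^\kappa\,dy+o(1)\Big].$$

Insert a factor $e^{-\epsilon y}$ in the last integral and let $\epsilon\downarrow0$. The integral equals

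$$\Gamma(\kappa+1)\int\psi(v)\,\big(\mathrm i(\pi+v/\ell)\big)^{-\kappa-1}dv,$$

whose modulus is at least $\Gamma(\kappa+1)(\pi+1)^{-\kappa-1}$. Hence (11) yields $L\ge c\,n^{-\gamma}/\ell$. □

## Appendix C: Proof of Theorem 4

The lower bound is Theorem 3. For the upper bound, we take $A=10$ in (4) and redistribute each term $\nabla_T\sigma$ of the error (5) among the agents outside $T$. This succeeds except at frequencies where the characteristic function of their demands is small, and such frequencies are rare. Here $q=1$, so $d$ is smooth on $[0,\infty)$ with bounded derivatives, and $d(x)\asymp\min\{x,1\}$ for $x>0$.

Fix $T$ of size $10$, and write $\rho=\rho_5(T)$. We may assume that its types are positive, since otherwise all the integrals below vanish. For $z=1+\mathrm it$, define

$$w_j=e^{zd_j(u)},\qquad\Pi=\prod_{j\in T}(1-w_j),\qquad Y=\sum_{j\notin T}w_j .$$

The $w_j$ are bounded, and $\Pi$ vanishes for $u\ge u_+:=\min_{j\in T}\log\theta_j$. If $d_{(\rho)}$ is the demand of the agent of rank $\rho$, then

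$$|\Pi|\le C\min\{1,|z|d_{(\rho)}\}^5,\qquad d_{(\rho)}\le D/\rho. \tag{12}$$

For a bounded function $f(u,t)$, let

$$\mathcal I[f]=-\frac1{2\pi}\iint z^{-2}e^{z(1-D)}\,\Pi\,f\,e^u\,du\,dt .$$

Equation (2) and the inversion formula $(1-x)_+=\frac1{2\pi}\int z^{-2}e^{z(1-x)}dt$ give $\mathcal I[1]=\nabla_T\sigma$.

Put $J(\zeta)=\zeta^*/(|\zeta|^2+n^{1.8})$, where $\zeta^*$ is the complex conjugate. The derivatives of $J$ of order $k=0,1,2$ are $O(n^{-0.9(k+1)})$. For $i\notin T$, define

$$s_{i,T}=\mathcal I[w_iJ(Y-w_i)].$$

This is real by conjugate symmetry. It does not depend on $\theta_i$, because $e^{-zD}w_i=e^{-z(D-d_i)}$. The new rebates are

$$\hat r_i=\tilde r_i-(n-1)\binom n{10}^{-1}\sum_{T\not\ni i}s_{i,T}.$$

By (5), $\sum_i\hat r_i-p$ is $n-1$ times the average over $T$ of $\mathcal I[R]$, where

$$R=1-\sum_{i\notin T}w_iJ(Y-w_i)=\frac{n^{1.8}}{|Y|^2+n^{1.8}}+O(n^{-0.8}). \tag{13}$$

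**Lemma 5.** *For every $u$,*

$$\int|R|\,\frac{n\,dt}{n^2+t^2}\le\frac{C(1+D)}{\log n}.$$

*Proof:* We follow the idea of [14]. The function $\phi(z)=Y/(n-10)$ is entire and is bounded by $C$ on $\operatorname{Re}z\le1$. By convexity of the exponential, $\phi(1-n)\ge e^{-2D}$. The Poisson-Jensen inequality for bounded analytic functions on a half-plane [16, Ch. II] states that

$$\log|\phi(1-n)|\le\int\log|\phi(1+\mathrm it)|\,\nu(dt),\qquad\nu(dt)=\frac{n\,dt}{\pi(n^2+t^2)} .$$

Hence the set where $|\phi|\le n^{-0.05}$ has $\nu$-measure at most $C(1+D)/\log n$. By (13), $R$ is bounded on this set and is $O(n^{-0.1})$ outside it. ■

**Lemma 6.** $|\mathcal I[R]|\le C\bar\theta\,(n/\rho)^5\,n^{-3}/\log n$.

*Proof:* The trivial bound $|\mathcal I[R]|\le C\bar\theta$ suffices if $\rho\le n^{1/4}$, so let $\rho>n^{1/4}$. Put $\Lambda=\log^2n$. Prices at which $D\ge\Lambda$ contribute $O(\bar\theta e^{-\Lambda})$, which is negligible. If any prices below $e^{u_+}$ remain, they correspond to an interval $(u_-,u_+)$ with $D(u_-)=\Lambda$.

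On this interval, at least $\rho-\Lambda$ agents have demand in $(0,1]$. Therefore $-D'\ge c\rho$ and $u_+-u_-\le C\Lambda/\rho$. The total variation of $D'$ is at most $Cn$, since each agent contributes at most one bounded jump. Write $\|f\|_{BV}$ for the supremum of $|f|$ plus the total variation of $f$ on the interval. Then $b=-1/D'$ satisfies

$$\|b\|_{BV}\le Cn/\rho^2,\qquad\|b^2\|_{BV}\le Cn/\rho^3 .$$

Let $a=e^u\Pi R$. This function is Lipschitz in $u$ and vanishes at $u_+$. Since $e^{-zD}du=z^{-1}b\,d(e^{-zD})$, integration by parts gives

$$\int e^{-zD}a\,du=-\frac1z\int e^{-zD}a\,db-\frac1z\int e^{-zD}a'b\,du+O(\bar\theta e^{-\Lambda}). \tag{14}$$

Consider the first term. By (12),

$$\frac{|\Pi|}{|z|^3}\le\frac{C(1+D)^3}{\max\{|z|,\rho\}^3}\le C(1+D)^3\Big(\frac n\rho\Big)^3\frac1{n^2}\cdot\frac n{n^2+t^2}.$$

Integrate first in $t$, using Lemma 5, and then against $|db|$. The factor $e^{-D}$ absorbs the powers of $1+D$. The contribution to $\mathcal I[R]$ is at most

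$$C\bar\theta\Big(\frac n\rho\Big)^3\frac1{n^2\log n}\cdot\frac n{\rho^2},$$

which is the required bound.

For the second term, put $\omega=\min\{1,|z|\Lambda/\rho\}$. Five factors of $\Pi$ are $O(\omega)$, and all its factors are smooth on the interval. So $\Pi$, $\Pi'/|z|$ and $\Pi''/|z|^2$ are all $O(\omega^3)$.

The bounds on $J$ give $|R'|\le Cn^{0.2}|z|$ and $|R''|\le Cn^{0.3}|z|^2$ away from the points $u=\log\theta_j$. Each agent $j$ contributes a jump of $O(n^{-0.8}|z|)$ to $R'$. Consequently,

$$\|a'\|_{BV}\le C\bar\theta\,n^{0.3}\,\omega^3\,|z|\,(1+|z|\Lambda/\rho).$$

A second integration by parts gives

$$\Big|\int e^{-zD}a'b\,du\Big|\le C|z|^{-1}\|a'\|_{BV}\|b^2\|_{BV}.$$

The second term of (14) thus contributes at most

$$C\bar\theta\,\frac{n^{1.3}}{\rho^3}\int\frac{\omega^3(1+|z|\Lambda/\rho)}{|z|^3}\,dt\le C\bar\theta\,\frac{n^{1.3}\Lambda^2}{\rho^5}=C\bar\theta\Big(\frac n\rho\Big)^5n^{-3.7}\Lambda^2 .$$

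This is of smaller order than the required bound. ■

By (6) with $A=10$ and $h=5$, the average of $(n/\rho)^5$ is bounded. Lemma 6 then gives

$$\Big|p-\sum_i\hat r_i\Big|\le\frac{C\bar\theta}{n^2\log n}.$$

It remains to check that the rebates stay large enough for the surcharge. By (12), $\int|z|^{-2}|\Pi|\,dt\le Cd_{(\rho)}$. Also $D-d_i\ge(\rho-1)d_{(\rho)}$. The agent of rank $\rho$ has type at most $\bar\theta_{-i}$, because other members of $T$ are ranked above her and $i\notin T$. Substituting $x$ for her log type minus $u$, we get

$$|s_{i,T}|\le Cn^{-0.9}\,\bar\theta_{-i}\int_0^\infty e^{-(\rho-1)d(x)}\,d(x)\,e^{-x}\,dx\le Cn^{-0.9}\rho^{-2}\,\bar\theta_{-i}.$$

Averaging with (6) gives $|\hat r_i-\tilde r_i|\le Cn^{-1.9}\bar\theta_{-i}$. Together with (7), this shows that $\hat r_i\ge c\,\bar\theta_{-i}/n$ for large $n$. Lemma 1, with $\varepsilon=C/(n^2\log n)$, completes the proof. □
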